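# A Short Proof of the Zeroth-Order Extragradient Bound for Nonconvex-Nonconcave Min-Max Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

This note revisits the main theorem of Farzin et al. (2025), which bounds the average squared smoothed gradient along the Zeroth-Order ExtraGradient (ZO-EG) iterates under a weak Minty Variational Inequality (MVI). We prove it, with the original constants and parameter ranges, from one application of the Cauchy–Schwarz inequality. In dimension $d$, the variance of a single-direction Gaussian oracle is at least $d-1$ times the squared norm of its mean. The variance term of the bound therefore dominates the squared smoothed gradient at every point, and no analysis of the iteration is needed. The same argument gives the constrained and non-differentiable versions. For unconstrained problems with variance reduction, where the iteration does matter, we give a second short proof. It applies to every unbiased oracle of bounded variance, improves the constants, and accounts for a correlation omitted in the original argument.

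## 1 Introduction

Black-box attacks and simulation-based games lead to min-max problems in which only values of the objective are available. Farzin et al. (2025) treat such problems by running the extragradient method with Gaussian finite differences in place of gradients. Their main theorem (Theorem 1 there) bounds a stationarity measure by a term of order $1/N$, two smoothing terms, and a variance term. Its proof transfers the weak MVI to the smoothed operator, derives a descent inequality from a three-term decomposition, expands the noise terms, and telescopes.

In this paper, we show that none of these steps is needed for that theorem. It follows from a *lower* bound on the variance of the oracle.

### 1.1 Contributions

We consider the problem
$$
\min_{x\in\mathcal X}\ \max_{y\in\mathcal Y}\ f(x,y),
$$
where $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$ are nonempty closed convex sets and $n,m\ge1$.

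Our first contribution is a proof of Theorem 1 of Farzin et al. (2025) that consists of one inequality (Lemma 1) and one comparison of constants. It uses no Lyapunov function, no smoothing error estimate, and no variational inequality. Their Theorems 3 and 5, for the constrained and non-differentiable problems, follow in the same way. The proof also shows that these three single-sample bounds do not by themselves certify any progress of the algorithm.

Progress is certified by the variance-reduced bounds. Our second contribution is an independent short proof of the two unconstrained ones, their Theorems 2 and 6. It gives smaller constants, and it replaces the factor $(d+3)^3$ in the smoothing error by $d$. We do not revisit the constrained variance-reduced bound (their Theorem 4) or the preconditioned algorithm in their appendix.

### 1.2 Related work

**ZO min-max optimisation:** The oracle is that of Nesterov & Spokoiny (2017). The algorithm and the bounds reproved here are due to Farzin et al. (2025), whose proof is the only earlier one known to us. The idea of averaging the weak MVI over Gaussian perturbations is also theirs. Lemma 2 shortens and sharpens that computation.

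**Variance of ZO oracles:** It is well known that this variance grows with the dimension. Berahas et al. (2022, Section 2.3.1) derive sample-size lower bounds from linear functions. Ma & Huang (2025, Appendix C.6) compute the variance $(d-1)|\nabla f|^2$ for an exact directional derivative along a spherical direction. Lemma 1 shows that the same expression, with the smoothed gradient, is a lower bound for the Gaussian oracle at every smoothing radius. Its Cauchy–Schwarz step is of the kind used to prove the Cramér–Rao inequality. What we believe to be new is the observation that it implies the ZO-EG bounds.

**Variational inequalities:** The extragradient method goes back to Korpelevich (1976). Diakonikolas et al. (2021) introduce the weak MVI and analyse deterministic and stochastic versions of the method with two step sizes. Their Lemma 3.1 contains the decomposition used by Farzin et al. (2025). Our second proof combines two other known devices. One is the $\tfrac12$-cocoercivity inequality for $\mathrm{id}-hF$ used by Pethick et al. (2022). The other is the comparison with a noise-free extrapolation point, as in Hsieh et al. (2020).

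**Outline:** Section 2 fixes the setting, Section 3 states the results, and Section 4 concludes. Lemmas are proved in Appendix A and theorems in Appendix B. The whole proof of the main theorem consists of the first proof in each appendix.

**Notation:** Let $d=n+m\ge2$, $z=(x,y)$, and $\mathcal Z=\mathcal X\times\mathcal Y$. Fix a symmetric positive definite matrix $B=\operatorname{diag}(B_1,B_2)$ with blocks of sizes $n$ and $m$. Its extreme eigenvalues are $\underline\lambda\le\overline\lambda$, and $\kappa=\overline\lambda/\underline\lambda$. We write $|z|$ for the Euclidean norm, $\|z\|=|B^{1/2}z|$, and $\|z\|_*=|B^{-1/2}z|$, so that
$$
\underline\lambda|z|^2\le\|z\|^2\le\overline\lambda|z|^2,
\qquad
\underline\lambda\|z\|_*^2\le|z|^2\le\overline\lambda\|z\|_*^2. \tag{1}
$$
The matrix $J=\operatorname{diag}(\mathbf I_n,-\mathbf I_m)$ commutes with $B$ and preserves all three norms. The projection $\mathrm{Proj}_{\mathcal Z}$ is taken in the norm $\|\cdot\|$. For a random vector $X$ and a fixed vector $c$, we use the identity
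$$
E|X-c|^2=E|X-EX|^2+|EX-c|^2, \tag{2}
$$
which holds in each of the three norms.

## 2 Preliminaries, Problem of Interest, and Algorithm

### 2.1 Problem Classes and Gaussian Smoothing

Let $f:\mathbb R^d\to\mathbb R$, $\mu>0$, and $u\sim\mathcal N(0,B^{-1})$, so that $E\|u\|^2=d$. Define
$$
f_\mu(z)=Ef(z+\mu u),\qquad F_\mu=J\nabla f_\mu,\qquad
G_\mu(z)=\frac{f(z+\mu u)-f(z)}{\mu}\,JBu .
$$
We work with two classes of objectives. Lipschitz constants of gradients are measured from $\|\cdot\|$ to $\|\cdot\|_*$.

- **Differentiable case.** The gradient $\nabla f$ is $L$-Lipschitz with $L>0$. We put $F=J\nabla f$.
- **Non-differentiable case.** The function $f$ is Lipschitz, and $L>0$ denotes a Lipschitz constant of $\nabla f_\mu$.

In both cases $f$ grows at most quadratically, so we may differentiate under the integral sign. Differentiating the Gaussian kernel gives $\nabla f_\mu(z)=\mu^{-1}E[f(z+\mu u)Bu]$. Since $Eu=0$, this is the unbiasedness formula of Nesterov & Spokoiny (2017):
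$$
EG_\mu(z)=F_\mu(z).
$$
In the differentiable case, differentiating $f$ instead gives $F_\mu(z)=EF(z+\mu u)$. Hence $F_\mu$ is $L$-Lipschitz in both cases.

As in Farzin et al. (2025), the following hypothesis is in force in all results.

**Assumption 1.** There is $\sigma\ge0$ such that $E\|G_\mu(z)-F_\mu(z)\|_*^2\le\sigma^2$ for all $z\in\mathbb R^d$.

### 2.2 The Zeroth-Order Extragradient Algorithm

**Algorithm 1 (ZO-EG).** Choose $z_0\in\mathcal Z$, step sizes $h_1,h_2>0$, and sample sizes $t_k\ge1$. For $k=0,\dots,N$:

1. Let $g_k$ be the average of $t_k$ fresh independent samples of $G_\mu(z_k)$. Set $\hat z_k=\mathrm{Proj}_{\mathcal Z}(z_k-h_1g_k)$.
2. Let $\hat g_k$ be the average of $t_k$ fresh independent samples of $G_\mu(\hat z_k)$. Set $z_{k+1}=\mathrm{Proj}_{\mathcal Z}(z_k-h_2\hat g_k)$.

The basic method has $t_k=1$, and general $t_k$ gives the variance-reduced method. We abbreviate
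$$
A_N=\frac1{N+1}\sum_{k=0}^NE|F_\mu(\hat z_k)|^2,\qquad
\tau_N=\frac1{N+1}\sum_{k=0}^N\frac1{t_k},\qquad
\Delta_c=L\overline\lambda^2h_2^2-c\rho,
$$
where $\rho\ge0$ is the MVI parameter below. Farzin et al. (2025) write $\overline\lambda\,\underline\lambda\,\kappa$ for $\overline\lambda^2$, and they state the condition $\Delta_c>0$ as a lower bound on $h_2$. In the unconstrained problems, the upper bounds on the step sizes are
$$
h_1\le\frac1{L\overline\lambda\kappa},\qquad h_2\le\frac{h_1}2. \tag{3}
$$

## 3 Main Results

### 3.1 Unconstrained Differentiable Problem

Throughout this subsection we are in the differentiable case with $\mathcal Z=\mathbb R^d$.

**Assumption 2 (weak MVI).** There are $z^*\in\mathbb R^d$ and $\rho\in[0,1/(8L\kappa^2))$ such that
$$
\langle F(z),z-z^*\rangle+\frac\rho2\|F(z)\|_*^2\ge0\qquad\text{for all }z\in\mathbb R^d.
$$

The only tool needed for the main theorem is the following property of the oracle. It holds for both classes of objectives and does not use Assumption 2.

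**Lemma 1.** For every $z\in\mathbb R^d$,
$$
(d-1)\|F_\mu(z)\|_*^2\le E\|G_\mu(z)-F_\mu(z)\|_*^2 .
$$

**Theorem 1** (Farzin et al., 2025, Theorem 1)**.** Let Assumptions 1 and 2 hold. Run Algorithm 1 with $t_k=1$ and step sizes satisfying (3) and $\Delta_2>0$. Then, for every $N\ge0$,
$$
A_N\le
\frac{2L\overline\lambda^2|z_0-z^*|^2}{\Delta_2(N+1)}
+\frac{2\underline\lambda\mu^2Ld}{\Delta_2}
+\frac{2\underline\lambda\mu^2L^2\rho(d+3)^3}{\Delta_2}
+\frac{3\underline\lambda\sigma^2}{L\kappa\Delta_2}. \tag{4}
$$

The proof in Appendix B shows more: the last term of (4) alone is at least $12(d-1)\sup_z|F_\mu(z)|^2$.

We now turn to variance reduction. For large samples the variance term is small, so the dynamics must be used. The next two lemmas are independent of Lemma 1. The first shows that smoothing preserves the weak MVI, with the same $\rho$, up to an additive error.

**Lemma 2.** Under Assumption 2, the inequality
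$$
\langle F_\mu(z),z-z^*\rangle+\frac\rho2\|F_\mu(z)\|_*^2+\beta\ge0\qquad\text{for all }z\in\mathbb R^d \tag{5}
$$
holds with $\beta=\mu^2Ld\,(1+\rho L/2)$.

**Lemma 3.** Let $\mathcal Z=\mathbb R^d$ and let $f$ belong to either class. Suppose that Assumption 1 and (3) hold, and that (5) holds for some $z^*$ and some $\rho,\beta\ge0$. Then
$$
\Delta_{1/2}\,A_N\le\frac{L\overline\lambda^2|z_0-z^*|^2}{N+1}+\underline\lambda\beta+\frac{7\underline\lambda\sigma^2}{4L\kappa}\,\tau_N .
$$

**Theorem 2.** Let Assumptions 1 and 2 hold. Run Algorithm 1 with arbitrary sample sizes and step sizes satisfying (3) and $\Delta_{1/2}>0$. Then, for every $N\ge0$,
$$
A_N\le\frac1{\Delta_{1/2}}\left[
\frac{L\overline\lambda^2|z_0-z^*|^2}{N+1}
+\underline\lambda\mu^2Ld
+\frac{\underline\lambda\mu^2L^2\rho d}2
+\frac{7\underline\lambda\sigma^2}{4L\kappa}\,\tau_N\right]. \tag{6}
$$

Theorem 2 of Farzin et al. (2025) assumes $\Delta_2>0$ and asserts (4) with its last term multiplied by $\tau_N$. Since $\Delta_{1/2}\ge\Delta_2$, it follows from (6) term by term. Taking $t_k=1$ gives a second proof of Theorem 1.

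**Remark 1.** Put $\xi_k=g_k-F_\mu(z_k)$ and $\hat\xi_k=\hat g_k-F_\mu(\hat z_k)$. The original proof discards
$$
h_2\langle\hat\xi_k-\xi_k,\ h_2F_\mu(\hat z_k)-h_1F_\mu(z_k)\rangle
$$
from an upper bound as a term of mean zero. Its mean is $-h_2^2E\langle\xi_k,F_\mu(\hat z_k)\rangle$, and $\hat z_k$ depends on $\xi_k$. This mean is positive when $F_\mu$ is strictly monotone and the noise is nonzero, for example when $f(x,y)=\sqrt{1+x^2}-\sqrt{1+y^2}$. The term never arises in our first proof. In the second, it is controlled by (9).

### 3.2 Constrained Differentiable Problem

Now let $\mathcal Z$ be compact, with diameter $D$ in the norm $\|\cdot\|$. Take $h_1=h_2=h$, and measure stationarity by $s_k=(z_k-\hat z_k)/h$.

**Theorem 3** (Farzin et al., 2025, Theorem 3)**.** Let Assumption 1 hold in the differentiable case, and fix any $z^*\in\mathcal Z$ and $\rho\ge0$. Run Algorithm 1 with $t_k=1$, $h\le1/(2L\overline\lambda\kappa)$, and $\Delta_6>0$. Then, for every $N\ge0$,
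$$
\begin{aligned}
\frac1{N+1}\sum_{k=0}^NE|s_k|^2\le\frac1{\Delta_6}\bigg[
&\frac{2L\overline\lambda^2|z_0-z^*|^2}{N+1}
+\mu D\underline\lambda\kappa L(d+3)^{3/2}
+\mu^2\rho\underline\lambda\kappa^2L^2(d+3)^3\\
&+\Big(36\rho\kappa^2+\frac4L\Big)\underline\lambda\sigma^2
+2D\underline\lambda\kappa\sigma\bigg].
\end{aligned}
$$

The original statement also imposes a Minty-type condition on $z^*$ and $\rho$. The proof in Appendix B does not need it.

### 3.3 Unconstrained Non-differentiable Problem

Here $\mathcal Z=\mathbb R^d$, the function $f$ is Lipschitz, and the weak MVI is imposed on the smoothed operator.

**Assumption 3.** Inequality (5) holds with $\beta=0$ for some $z^*$ and some $\rho\in[0,1/(4L\kappa^2))$.

**Theorem 4** (Farzin et al., 2025, Theorems 5 and 6)**.** Let Assumptions 1 and 3 hold. Run Algorithm 1 with step sizes satisfying (3) and $\Delta_1>0$. Then, for every $N\ge0$,
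$$
A_N\le\frac{2L\overline\lambda^2|z_0-z^*|^2}{\Delta_1(N+1)}+\frac{3\underline\lambda\sigma^2}{L\kappa\Delta_1}\,\tau_N .
$$

Appendix B derives the single-sample case from Lemma 1 and the general case from Lemma 3.

### 3.4 Other Oracles and the Role of the Variance Assumption

The proof of Lemma 1 uses only that the oracle has mean $F_\mu(z)$ and is a random scalar multiple of $JBu$. It therefore covers central and backward differences as well. The proof of Lemma 3 uses only unbiasedness and the variance bound. Hence Theorems 1, 2, and 4 hold for every unbiased estimator of $F_\mu$ that satisfies Assumption 1.

Lemma 1 also shows what Assumption 1 requires of the Gaussian oracle. It forces $F_\mu$ to be bounded, and so it excludes $f(x,y)=xy$ on $\mathbb R^2$. Alacaoglu & Kim (2026) discuss the corresponding limitation for first-order oracles and give weak MVI guarantees that allow the variance to grow.

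## 4 Conclusion and Future Research Directions

The single-sample ZO-EG bounds are consequences of a variance inequality for single-direction oracles. The unconstrained variance-reduced bounds follow from expanding one square and applying the Lipschitz condition twice, once the weak MVI has been averaged. It would be useful to have single-sample guarantees that fall below $\sup_z|F_\mu(z)|^2$. Lemma 1 suggests seeking them under an assumption in which the variance scales with $\|F_\mu(z)\|_*^2$.

## References

A. Alacaoglu and J.-H. Kim. Solving stochastic variational inequalities without the bounded variance assumption. arXiv:2602.05531, 2026.

A. S. Berahas, L. Cao, K. Choromanski, and K. Scheinberg. A theoretical and empirical comparison of gradient approximations in derivative-free optimization. *Foundations of Computational Mathematics*, 22, 2022. arXiv:1905.01332.

J. Diakonikolas, C. Daskalakis, and M. I. Jordan. Efficient methods for structured nonconvex-nonconcave min-max optimization. *AISTATS*, 2021. arXiv:2011.00364.

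A. A. Farzin, Y.-M. Pun, P. Braun, A. Lesage-Landry, Y. Diouane, and I. Shames. Min-max optimisation for nonconvex-nonconcave functions using a random zeroth-order extragradient algorithm. *Transactions on Machine Learning Research*, 2025. arXiv:2504.07388.

Y.-G. Hsieh, F. Iutzeler, J. Malick, and P. Mertikopoulos. Explore aggressively, update conservatively: Stochastic extragradient methods with variable stepsize scaling. *NeurIPS*, 2020. arXiv:2003.10162.

G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody*, 12:747–756, 1976.

S. Ma and H. Huang. On the optimal construction of unbiased gradient estimators for zeroth-order optimization. arXiv:2510.19953, 2025.

Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17:527–566, 2017.

T. Pethick, P. Latafat, P. Patrinos, O. Fercoq, and V. Cevher. Escaping limit cycles: Global convergence for constrained nonconvex-nonconcave minimax problems. *ICLR*, 2022.

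## Appendix A: Proofs of the Lemmas

**Proof of Lemma 1.** The vector $w=JB^{1/2}u$ is standard Gaussian, and $B^{-1/2}G_\mu(z)=\delta w$ with the scalar $\delta=(f(z+\mu u)-f(z))/\mu$. Choose a Euclidean unit vector $e$ with $\langle e,E[\delta w]\rangle=|E[\delta w]|$. By Cauchy–Schwarz,
$$
\|F_\mu(z)\|_*^2=\big(E[\delta\langle e,w\rangle]\big)^2
\le E\big[\delta^2|w|^2\big]\;E\!\left[\frac{\langle e,w\rangle^2}{|w|^2}\right]
=\frac1d\,E\|G_\mu(z)\|_*^2 ,
$$
where the last equality holds because $w/|w|$ is uniform on the unit sphere. Multiply by $d$, subtract $\|F_\mu(z)\|_*^2$, and apply (2). ∎

**Proof of Lemma 2.** Let $X=F(z+\mu u)$. Then $EX=F_\mu(z)$ and $\|X-F(z)\|_*\le L\mu\|u\|$. Using $Eu=0$, $E\|u\|^2=d$, and (2), we obtain
$$
E\langle X,\mu u\rangle=E\langle X-F(z),\mu u\rangle\le L\mu^2d,
$$
$$
E\|X\|_*^2-\|F_\mu(z)\|_*^2\le E\|X-F(z)\|_*^2\le L^2\mu^2d .
$$
Assumption 2 at the point $z+\mu u$ reads $\langle X,z-z^*\rangle+\langle X,\mu u\rangle+\frac\rho2\|X\|_*^2\ge0$. Taking its expectation and inserting the two bounds gives (5). ∎

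**Proof of Lemma 3.** By (1) and (3),
$$
|F_\mu(z)-F_\mu(z')|\le L\overline\lambda\,|z-z'|\le|z-z'|/h_1\qquad\text{for all }z,z'. \tag{7}
$$
Together with Assumption 1, this shows by induction that all iterates are square integrable.

Fix $k$, and let $E_k$ denote expectation given the samples drawn before iteration $k$. Put
$$
b=F_\mu(z_k),\qquad a=F_\mu(\hat z_k),\qquad \xi=g_k-b,\qquad v=\overline\lambda\sigma^2/t_k .
$$
By (1) and independence of the samples, $E_k\xi=0$ and $E_k|\xi|^2\le v$. Likewise, given also $g_k$, the vector $\hat g_k$ has mean $a$ and Euclidean variance at most $v$.

We apply (7) twice. First, $|a-b|\le|g_k|$. Squaring and using (2) gives
$$
E_k|a|^2-2E_k\langle a,b\rangle\le E_k|g_k|^2-|b|^2\le v. \tag{8}
$$
Second, the vector $\bar a=F_\mu(z_k-h_1b)$ is constant under $E_k$ and satisfies $|a-\bar a|\le|\xi|$. Hence
$$
E_k\langle a,\xi\rangle=E_k\langle a-\bar a,\xi\rangle\ge-v. \tag{9}
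$$
Since $g_k=b+\xi$, inequalities (8) and (9) yield $2E_k\langle a,g_k\rangle\ge E_k|a|^2-3v$.

Now expand $|z_k-z^*-h_2\hat g_k|^2$, writing $z_k=\hat z_k+h_1g_k$ in the cross term. The preceding estimate, (5), and (1) give
$$
\begin{aligned}
E_k|z_{k+1}-z^*|^2-|z_k-z^*|^2
&\le-2h_2E_k\langle a,\hat z_k-z^*\rangle-2h_1h_2E_k\langle a,g_k\rangle+h_2^2\big(E_k|a|^2+v\big)\\
&\le-h_2\big(h_1-h_2-\rho/\underline\lambda\big)E_k|a|^2+2h_2\beta+h_2(3h_1+h_2)v .
\end{aligned}
$$
By (3), we have $h_1-h_2\ge h_2$, $\ L\overline\lambda^2h_2\le\underline\lambda/2$, and $3h_1+h_2\le7/(2L\overline\lambda\kappa)$. Multiplying by $L\overline\lambda^2$ therefore gives
$$
\Delta_{1/2}\,E_k|a|^2\le L\overline\lambda^2\big(|z_k-z^*|^2-E_k|z_{k+1}-z^*|^2\big)+\underline\lambda\beta+\frac{7\underline\lambda\sigma^2}{4L\kappa\,t_k}.
$$
Take full expectations and average over $k=0,\dots,N$. The distance terms telescope, which proves the lemma. ∎

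## Appendix B: Proofs of the Theorems

**Proof of Theorem 1.** By (3), $0<L\Delta_2\le(L\overline\lambda h_2)^2\le1/(4\kappa^2)$. By (1), Lemma 1, Assumption 1, and $d\ge2$, every $z\in\mathbb R^d$ therefore satisfies
$$
|F_\mu(z)|^2\le\frac{\overline\lambda\sigma^2}{d-1}\le12\,\overline\lambda\sigma^2\le\frac{3\underline\lambda\sigma^2}{L\kappa\Delta_2}. \tag{10}
$$
Thus $A_N$ is at most the last term of (4), and the other terms are nonnegative. ∎

**Proof of Theorem 2.** Insert the value of $\beta$ from Lemma 2 into Lemma 3 and divide by $\Delta_{1/2}$. ∎

**Proof of Theorem 3.** The projection is nonexpansive in $\|\cdot\|$ and fixes $z_k$, so $\|s_k\|\le\|g_k\|$. By (1), $|s_k|^2\le\kappa|g_k|^2\le\kappa\overline\lambda\|g_k\|_*^2$. Conditioning on $z_k$ and using (2), Lemma 1, and Assumption 1 gives $E\|g_k\|_*^2\le\sigma^2+\sigma^2/(d-1)\le2\sigma^2$. Since $0<L\Delta_6\le(L\overline\lambda h)^2\le1/(4\kappa^2)$, we obtain
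$$
E|s_k|^2\le2\kappa\overline\lambda\sigma^2\le16\kappa\overline\lambda\sigma^2\le\frac{4\underline\lambda\sigma^2}{L\Delta_6}.
$$
The right-hand side is one of the terms of the asserted bound, and the others are nonnegative. ∎

**Proof of Theorem 4.** If $t_k=1$ for all $k$, the claim follows from (10) with $\Delta_1$ in place of $\Delta_2$. For general $t_k$, apply Lemma 3 with $\beta=0$ and use $\Delta_{1/2}\ge\Delta_1>0$. ∎
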